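# Model-Based Reinforcement Learning under Time-Varying Dynamics: Drift Is a Second-Order Effect for Almost Every System

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the dynamics of a system drift by a total amount $P_N$ over $N$ episodes, the best possible worst-case dynamic regret is of order $P_N^{1/3}N^{2/3}$. We show that this rate comes from exceptional systems. If the system is drawn from a Gaussian process prior with a squared exponential or finite-rank kernel, then for every drift sequence one can achieve regret $\tilde{\mathcal O}(\sqrt N+P_N^{2/5}N^{3/5})$. This rate is known for linear-quadratic control. Here it holds for nonlinear dynamics, any bounded reward and any policy class. It follows from an oracle inequality in which the error of a drift model enters squared. Under monotone wear along a smooth curve, the rate $N^{3/5}$ holds for every system. One algorithm attains these bounds without knowing the amount or form of the drift, and we prove matching lower bounds.

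## I. INTRODUCTION

### A. Motivation and Setting

Iten et al. [1] study model-based reinforcement learning (MBRL) for nonlinear systems whose dynamics change between episodes. They fit Gaussian process (GP) models to recent data and measure change by a variation budget $P_N$ in a reproducing kernel Hilbert space (RKHS). With a tuned memory length, their dynamic regret is of order $P_N^{1/4}N^{3/4}$ for smooth kernels.

The apparent limit for any improvement is $P_N^{1/3}N^{2/3}$, which is unavoidable already for bandits [4], [8]. However, the instances behind that limit are special. They place the system at a near tie between different policies and let the drift cross the tie repeatedly. A system drawn from a GP prior, or one whose actuator wears out, need not behave this way. We therefore ask: *what does drift cost on a typical system?*

- **Formulation:** We add one time-invariant GP sample of amplitude $\rho\in[0,1]$ to an arbitrary drift sequence. The case $\rho=0$ is the worst-case model of [1].
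- **Theory:** We determine the optimal regret, up to logarithmic factors, to be
$$\sqrt N+\min\{P_N^{1/3}N^{2/3},\ \rho^{-1/5}P_N^{2/5}N^{3/5}\}.$$
We also obtain the optimal rates for drift of every Hölder smoothness and for monotone wear.
- **Insight:** A drift of size $h$ can change predicted returns by order $h$. On a typical system, it makes the previously optimal policy suboptimal only by order $h^2$.
- **Algorithm:** We give a method whose regret depends on the *squared* error of its learned model, so that it can exploit this effect.

The results are statistical. The algorithm is not computationally efficient.

## II. RELATED WORK

### A. Model-Based Reinforcement Learning

Regret bounds for stationary RKHS dynamics appear in [2], [3]. When transitions change arbitrarily, competing even with one fixed policy can require exponentially many episodes in the horizon [15]. For tabular problems, Jin et al. [16] obtain static regret $\sqrt N$ plus the summed deviations of the transitions from a fixed model. Our Lemma 7 charges squared deviations from a moving model.

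### B. Learning under Non-Stationarity

The rate $P_N^{1/3}N^{2/3}$ is attained for several classes of Markov decision processes [5] and for bandits with smooth kernels [6], [7]. For bandits whose drift is $\beta$-Hölder in time, the optimal exponent is $(\beta+1)/(2\beta+1)$ [10], [11].

The closest result is due to Luo, Gupta and Kolar [9]. They prove the rate $P_N^{2/5}N^{3/5}$ for linear-quadratic control, attribute it to the locally quadratic cost, and suggest that this mechanism applies more widely. We obtain their exponent without assuming any curvature. For finite-armed bandits, it is known that only changes of the best arm matter [12], [13], and that Brownian drift makes near ties rare [14]. Our drift is arbitrary, and our policy class may be infinite.

We use several existing ideas. The formulation is a smoothed analysis [20]. Gaussian smoothing of a maximum is standard in online learning [21], and removing the first-order effect of model error is the principle of orthogonal learning [22]. Our updates use fixed share [18] and a bonus in the style of Exp3.P [19]. Section V-C adapts Zhang's scheme for adversarial bandits [17], including its dyadic subroutines and randomized learning rates.

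## III. PROBLEM FORMULATION

### A. Control Objective

Let $z=(x,u)\in\mathbb R^{d_x}\times\mathcal U$. An episode starts from a known initial distribution and evolves as
$$u_t=\pi(x_t),\qquad x_{t+1}=f(z_t)+w_t,\qquad w_t\overset{iid}{\sim}\mathcal N(0,\sigma^2I),$$
for $T$ transitions. The reward $r$ is a known measurable function with values in $[0,1]$, and $\Pi$ is any class of measurable policies. With the return $G=\frac1{T+1}\sum_{t=0}^Tr(z_t)$, define
$$J(\pi,f)=\mathbb E^{\pi,f}G,\qquad J^*(f)=\sup_{\pi\in\Pi}J(\pi,f),\qquad \operatorname{gap}(\pi,f)=J^*(f)-J(\pi,f).$$

### B. Time-Varying Dynamics

There are $N\ge4$ episodes. Let $k$ be a measurable kernel with $k(z,z)\le1$. We assume that its RKHS $\mathcal H_k$ has an orthonormal basis $(\phi_i)$ with $\sum_i\|\phi_i\|_\infty<\infty$. The *effective dimension* $d$ is the least positive integer with
$$\textstyle\sum_{i>d}\|\phi_i\|_\infty\le1/N.$$

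For linear and polynomial kernels, $d$ is at most the rank. For the squared exponential kernel, the basis $e^{-\|z\|^2/2}z^\alpha/\sqrt{\alpha!}$ of [23] gives $d=\mathcal O(\log^{\dim z}N)$. In these examples the argument of the kernel is clipped to a bounded box.

For vector-valued functions, let $\|g\|_k^2=\sum_j\|g_j\|_{\mathcal H_k}^2$ and $\|g\|_\infty=\sup_z\|g(z)\|_2\le\|g\|_k$. The dynamics in episode $n$ are
$$f_n^*=\rho\zeta+g_n,\qquad \zeta=\sum_i\xi_i\phi_i,\qquad \xi_i\overset{iid}{\sim}\mathcal N(0,I_{d_x}).\tag{1}$$
Thus $\zeta$ is one sample from the GP with kernel $k$, and it never changes. The sequence $(g_n)$ is deterministic and satisfies $\|g_n\|_k\le B$, where $B\ge1$.

### C. Performance Metric

In episode $n$ the agent selects $\pi_n$ and observes its trajectory. The dynamic regret is
$$R_N=\sum_{n=1}^N\operatorname{gap}(\pi_n,f_n^*).$$
The agent knows $k,\sigma,B$ and $N$. It does not know $\rho$, $\zeta$ or $(g_n)$.

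We write $\kappa$ for a factor bounded by a fixed polynomial in $T,d_x,d,B,\sigma,1/\sigma$ and $\log N$. It may change between lines, and it does not depend on $\rho$, $\Pi$, $r$ or the drift. For the kernels above, it is polylogarithmic in $N$.

### D. Non-Stationarity Model

As in [1], the drift has *variation budget* $P_N$ if $\sum_{n<N}\|g_{n+1}-g_n\|_k\le P_N$.

More generally, a *drift model with $S$ pieces* is a sequence $(\tilde g_n)$ with $\|\tilde g_n\|_k\le2B$ that is polynomial in $n$, of degree at most $\log_2N$, on each of $S$ intervals partitioning $\{1,\dots,N\}$. We measure its error with
$$\ell_\rho(h)=\min\{h,\ h^2/\rho\},\qquad \ell_0(h)=h.$$

## IV. DYNAMICS MODELS

All proofs are in the supplementary material.

### A. Smoothness of the Return

**Lemma 1 (Smoothness).** *Fix $\pi$ and bounded $f,v$. Let $j(s)=J(\pi,f+sv)$, let $\mathbb E_s$ denote expectation under $(\pi,f+sv)$, and put*
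$$Q=\sigma^{-2}\sum_{t<T}\|v(z_t)\|^2,\qquad \bar Q=T\|v\|_\infty^2/\sigma^2.$$
*Then $\partial J(\pi,f)[v]:=j'(0)$ is linear in $v$, and for all $s,s'$ with $|s-s'|\le1$,*
$$|j'(s)|\le\bar Q^{1/2},\qquad |j''(s)|\le\mathbb E_sQ\le\bar Q,\qquad \mathbb E_sQ\le(2+\bar Q)\,\mathbb E_{s'}Q.$$

In particular, $J(\pi,\cdot)$ and $J^*$ are $(\sqrt T/\sigma)$-Lipschitz in $\|\cdot\|_\infty$.

### B. Stale Models

The optimal return $J^*$ can have kinks, at which a small drift is costly. The next lemma shows that their contribution is small on average.

**Lemma 2 (Stability of gaps).** *Define*
$$\mathcal D(f,v)=J^*(f+v)+J^*(f-v)-2J^*(f)+T\|v\|_\infty^2/\sigma^2.$$
*Then $\mathcal D\ge0$, and every $\pi\in\Pi$ satisfies*
$$\operatorname{gap}(\pi,f+v)\le2\operatorname{gap}(\pi,f)+\mathcal D(f,v).\tag{2}$$
*For deterministic $g,v\in\mathcal H_k^{d_x}$,*
$$\mathbb E\,\mathcal D(\rho\zeta+g,v)\le\frac{2\sqrt T}{\sigma}\,\ell_\rho(\|v\|_k)+\frac T{\sigma^2}\|v\|_k^2.\tag{3}$$

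A confidence bound on the return has to be widened by the first power of the drift, which loses this gain. We instead maintain weights on candidate models and update them according to the performance of their policies.

### C. Model Library

Let $\phi=(\phi_1,\dots,\phi_d)^\top$ and $b=2B+2\sqrt{dd_x+\log N}$. Call $f$ *admissible* if some matrix $W$ satisfies $\|W\|_F\le b$ and $\|f-W\phi\|_\infty\le b/N$. Since $\|\phi(z)\|\le1$, an admissible $f$ has $\|f\|_\infty\le2b$.

**Lemma 3 (Library).** *There is a finite set $\mathcal C$ of paths $c=(c(1),\dots,c(N))$, with $\log|\mathcal C|\le\kappa$, such that:*

1. *Each $c(n)$ has the form $W\phi$ with $\|W\|_F\le2b$.*
2. *Let $(\tilde f_n)_{n\in I}$ be admissible on an interval $I$, with matrices polynomial in $n$ of degree at most $\log_2N$. Then some $c\in\mathcal C$ has $\|c(n)-\tilde f_n\|_\infty\le2b/N$ on $I$.*
3. *Every admissible $f$ is within $2b/N$ of a constant path in $\mathcal C$.*

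Fix a planner $f\mapsto\pi[f]\in\Pi$ with $\operatorname{gap}(\pi[f],f)\le1/N$, and write $J_n(c)=J(\pi[c(n)],f_n^*)$. A sequence $c_1,\dots,c_N\in\mathcal C$ has *$S$ pieces* if it is constant on each of $S$ intervals. For a function $X$ and a distribution $q$ on $\mathcal C$, write $X(q)=\sum_cq(c)X(c)$.

### D. Prediction Under Drift

For a distribution $p$ on $\mathcal C$ and positive factors $F$ with $F(p)=1$, the fixed-share update is
$$p(c)\leftarrow\Big(1-\frac1N\Big)p(c)F(c)+\frac1{N|\mathcal C|}.\tag{4}$$
From a uniform start, all weights stay in $[1/(N|\mathcal C|),1]$. Hence, over any run of at most $N$ consecutive updates,
$$\textstyle\sum\log F(c)\le\log(N|\mathcal C|)+2\qquad\text{for all }c.\tag{5}$$

A *forecaster* holds such a distribution $m$, initially uniform, and predicts $\mu=\sum_cm(c)\,c(n)$ in episode $n$. Let $\omega=1/(4b+\sigma)$. From the residuals $y_t=x_{t+1}-\mu(z_t)$ it computes, coordinatewise,
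$$\mathsf s_t=e^{\omega^2\sigma^2/2}\sin(\omega y_t),\qquad \mathsf c_t=e^{\omega^2\sigma^2/2}\cos(\omega y_t).$$
Their entries are bounded by $2$. With $v=f_n^*-\mu$, their conditional means given the trajectory up to $z_t$ are $\sin(\omega v(z_t))$ and $\cos(\omega v(z_t))$. The forecaster updates $m$ by (4) with factors
$$1+\frac{\omega}{32Td_x}\sum_{t<T}\big\langle c(n)(z_t)-\mu(z_t),\ \mathsf s_t\big\rangle.\tag{6}$$

**Lemma 4 (Prediction error).** *Fix admissible dynamics $(f_n^*)$. Suppose a forecaster is used on a set $\mathcal T$ of episodes, where membership and the policy are decided before each rollout. For every sequence $(c'_n)$ with $S$ pieces,*
$$\mathbb E\sum_{n\in\mathcal T}\sum_{t<T}\|(f_n^*-\mu_n)(z_{n,t})\|^2\le\kappa\Big(S+\sum_{n=1}^N\|f_n^*-c'_n(n)\|_\infty^2\Big).$$

## V. MODEL-BASED RL WITH SECOND-ORDER MODEL ERROR

### A. Performance Difference Bound

Fix an episode $n$ with admissible $f_n^*$ and a forecast $\mu$. Let $\Lambda=2+16Tb^2/\sigma^2$ and define the observable statistic
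$$Y=\Lambda^2\Big[\frac2N+\frac4{\omega^2\sigma^2}\sum_{t<T}\sum_{j\le d_x}(1-\mathsf c_{t,j})\Big].$$
It satisfies $1+|Y|\le\bar Y:=1+\Lambda^2(1+12Td_x/(\omega\sigma)^2)$. Let $e(c)$ be the mean of $Y$ when $\pi[c(n)]$ is executed.

**Lemma 5 (Performance difference bound).** *Let $D=(1+dd_x)^2$. There are features $\psi:\mathcal C\to\mathbb R^D$, determined by $\mu$ and $n$, and a function $\bar J(c)$ linear in $\psi(c)$, such that for all $c$,*
$$J_n(c)\le\bar J(c)\le J_n(c)+e(c),$$
$$0\le e(c)\le\kappa\Big(\frac1N+\mathbb E^{\pi[c(n)],f_n^*}\sum_{t<T}\|(f_n^*-\mu)(z_t)\|^2\Big).$$

Each episode is therefore a linear bandit problem whose misspecification is quadratic in the model error and can be estimated.

### B. Weight Update

**Lemma 6 (One-step update).** *Let $C=224D\bar Y^2\log N$, let $q$ be a distribution on $\mathcal C$, and let $\alpha\in[1/N,1]$. From one rollout with a path drawn from $q$, the agent can compute factors $F:\mathcal C\to[\frac12,\frac32]$ with $F(q)=1$ such that, for every distribution $\nu$ on $\mathcal C$,*
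$$\mathbb E\,\frac1{F(\nu)}\le\exp\Big(-\alpha\big[J_n(\nu)-J_n(q)-C\alpha-Ce(q)\big]\Big).\tag{7}$$

Only the model error $e(q)$ of the executed policies appears in (7). The model may be inaccurate along the trajectories of the comparator $\nu$.

### C. Algorithm

The algorithm uses $L=\lfloor\log_2N\rfloor+2$ learners, each with its own forecaster. Learner $0$ is the main learner. Learners $1,\dots,L-1$ are *probes*, which try to improve on it over intervals of different lengths. Put $\bar Z=L+C\bar Y$ and $\Theta=16L\bar Z^2$.

**Algorithm 1.** Run in phases, starting with $\eta=N^{-1/2}$. At the start of a phase, set $Z=0$ and let the main distribution $p$ be uniform on $\mathcal C$. For probe $i$, divide the remaining episodes into consecutive intervals of length $2^{i-1}$. Forecasters are never reset. In episode $n$:

1. Each probe $i$ that enters a new interval $I$ draws $U_I\sim\mathrm{Unif}(0,1)$ and sets $\alpha_I=\min\{1,\eta/U_I\}$. It resets its weights to $q^i(c)=1/(N|\mathcal C|)$ and $q^i(\star)=1-1/N$, where $\star$ means following the main learner.
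2. Draw $i_n$ uniformly from $\{0,\dots,L-1\}$. If $i_n=0$, set $q_n=p$ and $\alpha_n=\eta$. If $i_n=i\ge1$, set $q_n(c)=q^i(c)+q^i(\star)p(c)$ and let $\alpha_n$ be that probe's rate.
3. Draw $c\sim q_n$ and execute $\pi[c(n)]$. Using the forecaster of learner $i_n$, compute $G_n$, $Y_n$ and the factors $F_n$ of Lemma 6 for $(q_n,\alpha_n)$. Update that forecaster.
4. If $i_n=0$, update $p$ by (4) with $F_n$. Otherwise multiply each $q^{i_n}(c)$ by $F_n(c)$, and $q^{i_n}(\star)$ by $F_n(p)$.
5. Add $G_n(1-L\mathbf 1\{i_n=0\})+CY_n$ to $Z$. If $Z\ge\Theta\eta N$, double $\eta$ and start a new phase.

**Lemma 7 (Tracking bound).** *Fix admissible dynamics $(f_n^*)$. For any two fixed sequences $(c_n)$ and $(c_n')$ with at most $S$ pieces, Algorithm 1 satisfies*
$$\mathbb E\sum_{n=1}^N\big[J_n(c_n)-J(\pi_n,f_n^*)\big]\le\kappa\Big(\sqrt{SN}+\sum_{n=1}^N\|f_n^*-c_n'(n)\|_\infty^2\Big).$$

## VI. THEORETICAL ANALYSIS

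### A. Main Regret Bound

**Theorem 1 (Regret bound).** *Under (1), for every $\rho\in[0,1]$, every drift $(g_n)$ and every drift model $(\tilde g_n)$ with $S$ pieces, Algorithm 1 satisfies*
$$\mathbb ER_N\le\kappa\Big(\sqrt{SN}+\sum_{n=1}^N\ell_\rho\big(\|g_n-\tilde g_n\|_k\big)\Big).\tag{8}$$
*In particular, under a variation budget $P_N$,*
$$\mathbb ER_N\le\kappa\Big(\sqrt N+\min\big\{P_N^{1/3}N^{2/3},\ \rho^{-1/5}P_N^{2/5}N^{3/5}\big\}\Big).\tag{9}$$

Table I lists consequences of (8). A drift is *$\beta$-Hölder* if $g_n=g(n/N)$, where $g:[0,1]\to\mathcal H_k^{d_x}$ has $\lceil\beta\rceil-1$ derivatives and the last is $(\beta+1-\lceil\beta\rceil)$-Hölder with constant $1$. In that row, $\beta>0$ is fixed and $N$ is large.

**Table I.** Optimal regret, omitting $\kappa$ and an additive $\sqrt N$.

| Drift | Worst case, $\rho=0$ | GP system, $\rho=1$ |
|---|---|---|
| Variation $P_N\le N$ | $P_N^{1/3}N^{2/3}$ | $P_N^{2/5}N^{3/5}$ |
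| $\beta$-Hölder | $N^{(\beta+1)/(2\beta+1)}$ | $N^{(2\beta+1)/(4\beta+1)}$ |
| Arbitrary, within $h\le1$ of a constant | $Nh$ | $Nh^2$ |

### B. Wear and Parameter Drift

The experiments of [1] vary a physical parameter, the actuator strength. The next result treats drift of this kind.

**Theorem 2 (Parameter drift).** *Let $f_n^*=f_{\theta_n}$, where $\theta\mapsto f_\theta$ is an unknown map with $\|f_\theta\|_k\le B$. Assume it is twice continuously differentiable in $\|\cdot\|_\infty$, with both derivatives of norm at most $B$. Algorithm 1 satisfies the following.*

*(a) If the parameter set is $[0,1]$ and $(\theta_n)$ is any fixed sequence that is monotone on each of $M$ intervals, then $\mathbb ER_N\le\kappa M^{2/5}N^{3/5}$.*

*(b) Suppose the parameter set is a Euclidean space and $\theta_n=\rho\xi+\vartheta_n$, where $\xi$ is standard Gaussian and $(\vartheta_n)$ is a fixed sequence of total variation at most $P_N$. Then (9) holds.*

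Part (a) needs no randomness in the system. It allows sudden damage and repeated cycles of wear and repair.

### C. Lower Bounds

Consider the problem with $d_x=T=\sigma=1$, $B=2$, $x_0=0$, constant policies $u\in[-\frac12,\frac12]$, reward $\mathbf 1\{x>0\}$ and kernel $e^{-(u-u')^2/2}$. For this problem, $\kappa$ is polylogarithmic in $N$.

**Theorem 3 (Optimality).** *There is an absolute constant $c_0>0$ such that, for every algorithm, every $\rho\in[0,1]$ and every $P_N\in[0,N]$, some drift with variation at most $P_N$ gives*
$$\mathbb ER_N\ge c_0\Big(\sqrt N+\min\big\{P_N^{1/3}N^{2/3},\ \rho^{-1/5}P_N^{2/5}N^{3/5}\big\}\Big).$$
*This holds even if the algorithm knows $\rho$, $\zeta$ and $P_N$. Every entry of Table I, and the rate of Theorem 2(a) for $1\le M\le N$, is also a lower bound on this problem, up to a constant depending at most on $\beta$.*

### D. Interpretation

*Almost every system.* Fix $\rho>0$ and an infinite drift sequence. Since $R_N\ge0$, Markov's inequality and the Borel–Cantelli lemma apply along $N=2^j$. For almost every $\zeta$, the regret conditional on $\zeta$ then satisfies (9), with an extra factor $j^2$, for all large $j$. For finite-rank kernels, the exceptional systems have Lebesgue measure zero. The exceptional set may depend on the drift.

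*Useful memory.* For $\rho=1$, the pieces used to derive (9) have length of order $(N/P_N)^{4/5}$ under steady drift. The corresponding length is $(N/P_N)^{2/3}$ in the worst case and $(N/P_N)^{1/2}$ in the bound of [1]. A model can thus remain useful for control long after its predictions have become biased.

*Amount of randomness.* The rate improves on the worst case as soon as $\rho\gg(P_N/N)^{1/3}$.

## VII. CONCLUSIONS AND FUTURE WORKS

### A. Conclusions

For a typical nonlinear system, the error of a drift model enters the dynamic regret squared. This lowers the optimal exponent under a variation budget from $2/3$ to $3/5$ and doubles the effective smoothness of the drift. Monotone wear has the exponent $3/5$ on every system.

### B. Future Works

Algorithm 1 enumerates a large library and evaluates expectations under its models exactly. It remains open whether polynomially many planner calls suffice. We have not optimized the dependence on $d$, so the rates are not sharp for kernels with polynomial spectral decay. Drift that reacts to the agent's actions is also outside our analysis.

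---

# Supplementary Material

## VIII. PROOFS

Throughout, $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

### A. Dynamics Models

**Proof of Lemma 1.** Let
$$\Xi_s=\sigma^{-2}\sum_{t<T}\langle v(z_t),\,x_{t+1}-(f+sv)(z_t)\rangle=\Xi_0-sQ.$$
The trajectory law under $f+sv$ has density $p_s=\exp(s\Xi_0-s^2Q/2)$ with respect to the law under $f$. Since $Q$ is bounded and $\Xi_0$ has all exponential moments, we may differentiate under the expectation:
$$j'(s)=\mathbb E_s[G\,\Xi_s],\qquad j''(s)=\mathbb E_s[G(\Xi_s^2-Q)].$$
In particular, $j'(0)$ is linear in $v$. Under $\mathbb E_s$, the variable $\Xi_s$ is a sum of martingale differences with $\mathbb E_s\Xi_s^2=\mathbb E_sQ$. Both derivative bounds follow from $0\le G\le1$.

For the last claim, use $p_s\le2p_{s'}+2(\sqrt{p_s}-\sqrt{p_{s'}})^2$ and
$$\mathbb E_0(\sqrt{p_s}-\sqrt{p_{s'}})^2\le\mathrm{KL}(p_{s'}\|p_s)=\tfrac12(s-s')^2\,\mathbb E_{s'}Q.$$
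Together with $Q\le\bar Q$, these give $\mathbb E_sQ\le2\mathbb E_{s'}Q+\bar Q\,\mathbb E_{s'}Q$. ∎

**Proof of Lemma 2.** By Lemma 1, the second difference of $J(\pi,\cdot)$ in direction $v$ is at most $\bar Q$ in absolute value. Therefore
$$\operatorname{gap}(\pi,f+v)+\operatorname{gap}(\pi,f-v)-2\operatorname{gap}(\pi,f)\le\mathcal D(f,v).$$
Dropping the nonnegative second term gives (2). Letting $\operatorname{gap}(\pi,f)\to0$ gives $\mathcal D\ge0$.

Let $X(f)=J^*(f+v)-J^*(f)$, so that $|X|\le\sqrt T\|v\|_k/\sigma$. The second difference of $J^*$ equals $X(f)-X(f-v)$. For $\rho>0$, subtracting $v$ from $\rho\zeta+g$ shifts the Gaussian sequence $(\xi_i)$ by a vector of norm $\|v\|_k/\rho$. The KL divergence between the two laws is $\|v\|_k^2/(2\rho^2)$. By Pinsker's inequality, their total variation distance is at most $\min\{1,\|v\|_k/\rho\}$.

The expected second difference is thus at most $2\sqrt T\,\ell_\rho(\|v\|_k)/\sigma$. For $\rho=0$, this follows directly from the bound on $|X|$. ∎

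**Proof of Lemma 3.** Let $l_0=\lfloor\log_2N\rfloor$. A path is specified by a start $n_0\le N$ and matrices $V_0,\dots,V_{l_0}$ whose entries lie in $[-Nb,Nb]$ and are multiples of $1/(dd_xN^{l_0+2})$. Put $W_n=\sum_l\binom{n-n_0}{l}V_l$. Set $c(n)=W_n\phi$ if $n\ge n_0$ and $\|W_n\|_F\le2b$, and $c(n)=0$ otherwise. Counting the choices gives $\log|\mathcal C|\le\kappa$.

For claim 2, take $n_0=\min I$. Newton's formula represents the given matrices on $I$ in this form, using forward differences of order $l\le\min\{l_0,|I|-1\}$. Their entries are at most $2^lb\le Nb$ in absolute value. Rounding toward zero changes each $W_n$ by at most $(l_0+1)N^{l_0}/N^{l_0+2}\le1/N$ in Frobenius norm. The total error is at most $(b+1)/N\le2b/N$. Claim 3 is the case $n_0=1$ with $V_l=0$ for $l\ge1$. ∎

**Proof of Lemma 4.** The factors (6) average to $1$ under $m$. Fix an episode in $\mathcal T$. Let $V,V',\mathsf s\in\mathbb R^{Td_x}$ collect the coordinates of $\omega(f_n^*-\mu)(z_t)$, $\omega(c_n'(n)-f_n^*)(z_t)$ and $\mathsf s_t$, respectively. The entries of $V$ and of $V+V'$ lie in $[-1,1]$.

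The factor of $c_n'$ is $1+\gamma X$, where $\gamma=1/(32Td_x)$ and $X=\langle V+V',\mathsf s\rangle$. We have
$$\gamma|X|\le\tfrac1{16},\qquad \gamma X^2\le\tfrac14(\|V\|^2+\|V'\|^2).$$
For $|a|\le1$ and any $a'$,
$$(a+a')\sin a\ge\tfrac34a^2-|aa'|\ge\tfrac12a^2-a'^2.$$
Using the conditional mean of $\mathsf s_t$ and $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$, we obtain
$$\mathbb E\log(1+\gamma X)\ge\gamma\,\mathbb E\big[\tfrac14\|V\|^2-\tfrac54\|V'\|^2\big].$$
Sum over $\mathcal T$ and apply (5) on each of the $S$ pieces. ∎

### B. One-Step Analysis

**Proof of Lemma 5.** Let $v=f_n^*-\mu$, so $\|v\|_\infty\le4b$ and $2+\bar Q\le\Lambda$. For $\pi=\pi[c(n)]$, define
$$\hat J(c,v)=J(\pi,\mu)+\partial J(\pi,\mu)[v]+\frac{\Lambda}{2\sigma^2}\,\mathbb E^{\pi,\mu}\sum_{t<T}\|v(z_t)\|^2.$$
Apply Lemma 1 with $f=\mu$. Taylor's theorem gives $|j(1)-j(0)-j'(0)|\le\frac\Lambda2\mathbb E_0Q$, and also $\mathbb E_0Q\le\Lambda\mathbb E_1Q$. Hence
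$$J_n(c)\le\hat J(c,v)\le J_n(c)+\Lambda^2\,\mathbb E_1Q.$$

By admissibility, there is $v'=W\phi$ with $\|v'\|_\infty\le3b$ and $\|v-v'\|_\infty\le b/N$. Then
$$|\hat J(c,v)-\hat J(c,v')|\le\frac{\sqrt Tb}{\sigma N}+\frac{7\Lambda Tb^2}{2\sigma^2N}\le\frac{\Lambda^2}N.$$
Set $\bar J(c)=\hat J(c,v')+\Lambda^2/N$. This is a polynomial of degree at most two in the entries of $W$, and its coefficients do not depend on $f_n^*$. Let $\psi(c)$ be its coefficient vector. We have
$$0\le\bar J(c)-J_n(c)\le\Lambda^2(\mathbb E_1Q+2/N).$$
Finally, $t^2/4\le1-\cos t\le t^2/2$ for $|t|\le1$, which gives
$$\Lambda^2(\mathbb E_1Q+2/N)\le e(c)\le\Lambda^2(2\mathbb E_1Q+2/N).\qquad∎$$

The next lemma provides importance weights whose size and second moment are controlled by the same quantity.

**Lemma 8 (Interpolation weights).** *For any $q$ and $\psi:\mathcal C\to\mathbb R^D$, there is $s:\mathcal C\to[1,\infty]$ with $q(s>x)\le8D/x$ for all $x>0$. Whenever $s(c)<\infty$, there are weights $K(c,\cdot)$ with*
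$$\mathbb E_{c'\sim q}[K(c,c')\psi(c')]=\psi(c),\qquad |K(c,\cdot)|\le s(c),\qquad \mathbb E_{c'\sim q}K(c,c')^2\le s(c).$$

*Proof.* Draw $c^1,\dots,c^l$ independently from $q$. Let $E_l(c)$ be the event that $\psi(c)=\sum_{i\le l}a_i\psi(c^i)$ for some $a$ with $\|a\|_2\le1$. Set $s(c)=2l$ for the least $l\ge1$ with $\mathbb P(E_l(c))\ge\frac12$, and $s(c)=\infty$ if there is none. For this $l$, let $a$ be the minimum-norm solution and define
$$K(c,c')=\frac{l\;\mathbb E[a_1\mathbf 1_{E_l(c)}\mid c^1=c']}{\mathbb P(E_l(c))}.$$
Symmetry in the $l$ samples gives the identity for $\psi(c)$. It also gives $\mathbb E[a_1^2\mathbf 1_{E_l(c)}]\le\mathbb P(E_l(c))/l$. The two bounds on $K$ follow from $|a_1|\le1$ and Jensen's inequality.

For the tail bound, fix any $l\ge1$ and draw a further sample $c^0\sim q$. Let $P$ be the orthogonal projector onto the column space of the matrix with rows $\psi(c^0),\dots,\psi(c^l)$. Then
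$$(1-P_{00})\psi(c^0)=\sum_{i\ge1}P_{0i}\psi(c^i),\qquad \sum_{i\ge1}P_{0i}^2=P_{00}(1-P_{00}).$$
Thus $P_{00}\le\frac12$ implies $E_l(c^0)$. Since $\operatorname{tr}P\le D$, symmetry gives $\mathbb P(P_{00}>\frac12)\le2D/(l+1)$. By Markov's inequality, $q(s>2l)\le4D/(l+1)$. Take $l=\lfloor x/2\rfloor$ for $x\ge2$. The case $x<2$ is trivial. ∎

**Proof of Lemma 6.** If $8\alpha\bar Y>1$, take $F\equiv1$. Then (7) holds because $C\alpha\ge1$.

Otherwise let $x=1/(8\alpha\bar Y)\in[1,N]$ and $\bar s=\min\{s,x\}$. Integrating the tail bound of Lemma 8 gives $\bar s(q)\le1+8D\log N$. Let $c'$ be the drawn path and put
$$X(c)=\begin{cases}K(c,c')\,G+K(c,c')_+\,Y&\text{if }s(c)\le x,\\ 1&\text{otherwise.}\end{cases}$$
Then $|X(c)|\le\bar Yx$ and $\mathbb EX(c)^2\le\bar Y^2\bar s(c)$.

By Lemma 5, for any real $K$,
$$K\bar J\le KJ_n+K_+e\le K\bar J+|K|e$$
pointwise on $\mathcal C$. For $s(c)\le x$, averaging over $c'$ gives $\bar J(c)\le\mathbb EX(c)\le\bar J(c)+s(c)e(q)$. Consequently, for all $c$,
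$$\mathbb EX(c)\ge J_n(c),\qquad \mathbb EX(q)\le J_n(q)+(1+\bar s(q))\,e(q)+8D/x.$$

Define $X'=X+8\alpha\bar Y^2\bar s$ and $F(c)=1+\alpha(X'(c)-X'(q))$, so that $F(q)=1$. The bonus $X'-X$ is at most $\bar Y$. Hence $\alpha|X'|\le\frac14$, $F\in[\frac12,\frac32]$, and $\mathbb EX'(c)^2\le2\bar Y^2(\bar s(c)+1)$. Since $1/(1+t)\le1-t+2t^2$ for $t\ge-\frac12$,
$$\mathbb E\frac1{F(c)}\le1-\alpha\,\mathbb E[X'(c)-X'(q)]+8\alpha^2\bar Y^2\big(\bar s(c)+\bar s(q)+2\big).$$
The bonus cancels the term containing $\bar s(c)$. The right side is therefore at most
$$1-\alpha[J_n(c)-J_n(q)]+\alpha(1+\bar s(q))e(q)+\alpha^2\big(64D\bar Y+16\bar Y^2(\bar s(q)+1)\big).$$
This is at most $1-\alpha[J_n(c)-J_n(q)-C\alpha-Ce(q)]$. Average over $c\sim\nu$, and use the convexity of $1/t$ and $1-t\le e^{-t}$. ∎

### C. Tracking Bound

**Proof of Lemma 7.** Increments of $Z$ are bounded by $\bar Z$ in absolute value, so the threshold can be reached only if $\eta\le1/16$. Hence there are at most $L$ phases, and always $N^{-1/2}\le\eta\le\frac12$. We will use $1/\eta\le\sqrt N\le\eta N$ and $\alpha_n\ge\eta$.

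Fix a phase starting at $n_0$ and condition on its past. Let $\tau$ be its last episode. For the analysis, continue the phase to episode $N$ while ignoring the stopping rule. Sums below start at $n_0$.

Let $p_n$ be the main distribution before episode $n$. Let $e_n=e(q_n)$ be the error of the selected learner, and let $e_n^0$ be the value it takes if $i_n=0$. Define
$$\Delta_n=J_n(q_n)-J_n(p_n)+Ce_n,\qquad \Sigma=\sum_{n\le\tau}\Delta_n.$$
Given the past, $\Delta_n$ and the increment of $Z$ have the same mean, and both are bounded by $\bar Z$. Thus
$$\mathbb E\Sigma=\mathbb EZ_\tau\le\Theta\eta N+\bar Z,\qquad \mathbb E|Z_\tau-\Sigma|\le2\bar Z\sqrt N.\tag{10}$$

Each probe's weights always sum to $1$. Over any initial part of one of its intervals, its updates therefore satisfy
$$\sum\log F_n(p_n)\le2/N,\qquad \sum\log F_n(c)\le\log(N|\mathcal C|).\tag{11}$$
There are at most $LN$ probe intervals, and $F_n(p_n)=1$ when $i_n=0$. Also $\mathbb E\alpha_n\le\eta(1+\log(1/\eta))\le L\eta$.

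*Step 1: the probes lose little.* Put $X_n=-\Delta_n-C\alpha_n-\alpha_n^{-1}\log F_n(p_n)$. By (7) with $\nu=p_n$, the conditional mean of $e^{\alpha_nX_n}$ is at most $1$. By Jensen's inequality, the same holds for $e^{\eta X_n}$. Optional stopping and $t_+\le e^t$ give $\mathbb E(\sum_{n\le\tau}X_n)_+\le1/\eta$. With (11),
$$\mathbb E\Sigma_-\le1/\eta+2L/\eta+CL\eta N\le4\bar Z^2\eta N.$$
Let $\mathcal S$ be the event that the phase reaches its threshold. By (10),
$$\mathbb E\Sigma\ge\Theta\eta N\,\mathbb P(\mathcal S)-\mathbb E(Z_\tau)_-\ge\Theta\eta N\,\mathbb P(\mathcal S)-6\bar Z^2\eta N.\tag{12}$$

*Step 2: interval regret of the main learner.* Let $\Gamma=2\log|\mathcal C|+10\log N$ and define
$$a_n(c)=J_n(c)-J_n(p_n)-Ce_n^0,\qquad A(I,i,c)=\sum_{n\in I}\big(\mathbf 1\{i_n=i\}\,a_n(c)-2\bar Z^2\eta\big).$$
Fix an interval $I$, a path $c$ and a probe $i$. By (7), the variable
$$\exp\sum_{n\in I,\ i_n=0}\big[\eta a_n(c)-C\eta^2-\log F_n(c)\big]$$
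has mean at most $1$. Markov's inequality and (5) give the first bound below, and Azuma's inequality gives the second:
$$\sum_{n\in I}\mathbf 1\{i_n=0\}\,a_n(c)\le C\eta|I|+\frac\Gamma\eta,$$
$$\sum_{n\in I}\big(\mathbf 1\{i_n=i\}-\mathbf 1\{i_n=0\}\big)a_n(c)\le\bar Z\sqrt{2|I|\Gamma}\le\frac{\bar Z^2\eta|I|}2+\frac\Gamma\eta.$$
Each fails with probability at most $1/(N^5|\mathcal C|)$. By a union bound, the event
$$\Omega=\{A(I,i,c)\le2\Gamma/\eta\ \text{ for all }I,i,c\}$$
has probability at least $1-1/N$.

*Step 3: regret of the main learner becomes gain for the probes.* Partition $\{n_0,\dots,N\}$ into a family $\mathcal I$ of at most $2LS$ probe intervals, on each of which $c_n$ has a constant value $c_I$. Let $i_I$ be the probe that owns $I$. For a subinterval $I'\subseteq I$, write $A_{I'}=A(I',i_I,c_I)$.

Let $\mathcal G$ be generated by all the indices $i_n$ and by the sampling randomness, initial states and noise of the episodes with $i_n=0$. The main learner uses only its own episodes, so $\Omega$ and all $A_I$ are $\mathcal G$-measurable. Conditionally on $\mathcal G$, the randomness of each probe episode is still fresh. Hence (7) remains valid in those episodes.

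Call $I\in\mathcal I$ *useful* if $\Omega$ holds and $A_I>\Gamma/\alpha_I$. Let $\nu_n$ be the point mass at $c_I$ if $n$ lies in a useful $I$ and $i_n=i_I$. Otherwise let $\nu_n=p_n$. By (7) and Jensen's inequality,
$$\Delta_n\ge J_n(\nu_n)-J_n(p_n)-C\alpha_n-\mathbb E\big[\alpha_n^{-1}\log F_n(\nu_n)\mid\mathcal G,\text{past}\big],$$
where the past includes the current rates. For $i_n=0$, this inequality is trivial.

Sum over $n\le\tau$ and apply (11). Call $I$ *started* if $\min I\le\tau$. On a started useful interval, the terms $J_n(\nu_n)-J_n(p_n)$ add up to at least $A_{I\cap[n_0,\tau]}$. At most one interval of $\mathcal I$ is cut by $\tau$, and on $\Omega$ its missing part has $A$-value at most $2\Gamma/\eta$. With (10), we obtain
$$\mathbb E\sum_{I\text{ started}}\mathbf 1_\Omega\Big(A_I-\frac\Gamma{\alpha_I}\Big)_+\le\mathbb E\Sigma+CL\eta N+\frac{2L+2\Gamma}\eta\le\kappa\eta N.$$

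The variable $U_I$ is independent of the pair $(\mathcal G,\mathbf 1\{I\text{ started}\})$. Moreover $\Gamma/\alpha_I\le\Gamma+2\Gamma U_I/\eta$, and
$$\mathbb E(t-2\Gamma U_I/\eta)_+=\frac{\eta\,t_+^2}{4\Gamma}\qquad\text{for }t\le2\Gamma/\eta.$$
It follows that $\mathbb E\sum_{I\text{ started}}\mathbf 1_\Omega(A_I-\Gamma)_+^2\le\kappa N$. We may assume $S\le N$, so Cauchy–Schwarz gives
$$\mathbb E\sum_{I\text{ started}}\mathbf 1_\Omega(A_I)_+\le\kappa\sqrt{SN}.\tag{13}$$

*Step 4: summation.* The index $i_n$ is uniform and independent of the past. Therefore
$$\mathbb E\sum_{n\le\tau}a_n(c_n)\le L\,\mathbb E\sum_{I\in\mathcal I}A_{I\cap[n_0,\tau]}+2L\bar Z^2\eta N\le\kappa\sqrt{SN}+2L\bar Z^2\eta N.$$
The last step uses (13) for completed intervals, the bound $2\Gamma/\eta$ for the cut interval, and $a_n\le1$ outside $\Omega$. In the same way, $\mathbb E\sum_{n\le\tau}e_n^0\le L\,\mathbb E\sum_{n\le\tau}e_n$.

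The regret of the phase is
$$\sum_{n\le\tau}[J_n(c_n)-J_n(q_n)]=\sum_{n\le\tau}a_n(c_n)+C\sum_{n\le\tau}(e_n^0+e_n)-\Sigma.$$
By (12) and $\Theta=16L\bar Z^2$, its mean is at most
$$\kappa\sqrt{SN}+\kappa\,\mathbb E\sum_{n\le\tau}e_n+\frac{\Theta N}2\big(\eta-2\eta\,\mathbb P(\mathcal S)\big).$$
The next phase has rate $2\eta$ and occurs only on $\mathcal S$. After removing the conditioning and summing over phases, the last term telescopes to at most $\Theta\sqrt N/2$. Finally, Lemma 5 and Lemma 4, applied to each of the $L$ forecasters, give
$$\mathbb E\sum_{n=1}^Ne_n\le\kappa\Big(S+\sum_{n=1}^N\|f_n^*-c_n'(n)\|_\infty^2\Big).\qquad∎$$

### D. Upper Bounds

**Proof of Theorem 1.** A standard Gaussian vector $\xi$ in dimension $m$ has $\mathbb Ee^{\|\xi\|^2/4}=2^{m/2}$. Consider
$$\|(\xi_1,\dots,\xi_d)\|_F\qquad\text{and}\qquad N\sum_{i>d}\|\phi_i\|_\infty\|\xi_i\|.$$
By Markov's inequality, together with Jensen's inequality for the second quantity, each exceeds $2\sqrt{dd_x+\log N}$ with probability at most $1/N$. Truncating any $g\in\mathcal H_k^{d_x}$ after $d$ terms changes it by at most $\|g\|_k/N$ in $\|\cdot\|_\infty$. Hence, with probability at least $1-2/N$, all $f_n^*$ and all $\tilde f_n=\rho\zeta+\tilde g_n$ are admissible, with matrices given by their first $d$ coefficients. The complementary event contributes at most $2$ to $\mathbb ER_N$.

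Fix such a $\zeta$ and let $v_n=g_n-\tilde g_n$. Lemma 3 gives a sequence $(c_n)$ with $S$ pieces and $\|c_n(n)-\tilde f_n\|_\infty\le2b/N$. By the Lipschitz bound, $\operatorname{gap}(\pi[c_n(n)],\tilde f_n)\le\kappa/N$. Then (2) gives
$$J^*(f_n^*)-J_n(c_n)\le\kappa/N+\mathcal D(\tilde f_n,v_n).$$
Lemma 7 with $c_n'=c_n$ yields
$$\mathbb E[R_N\mid\zeta]\le\kappa\Big(\sqrt{SN}+\sum_n\|v_n\|_k^2\Big)+\sum_n\mathcal D(\tilde f_n,v_n).$$
Take expectations using $\mathcal D\ge0$ and (3). Since $h^2\le3B\,\ell_\rho(h)$ for $h\le3B$, this proves (8).

For (9), assume $0<P_N\le N$, as the other cases are immediate. Hold $\tilde g_n$ constant, and reset it to $g_n$ whenever the error would exceed $h$. Then $S\le1+P_N/h$, and (8) is at most
$$\kappa\big(\sqrt N+\sqrt{NP_N/h}+N\ell_\rho(h)\big).$$
Choose $h=(P_N/N)^{1/3}$ or $h=(\rho^2P_N/N)^{1/5}$.

For the second row of Table I, Taylor polynomials on $S$ equal pieces have error at most $S^{-\beta}$. Take $S=\lceil N^{1/(2\beta+1)}\rceil$ for $\rho=0$ and $S=\lceil N^{1/(4\beta+1)}\rceil$ for $\rho=1$. The third row uses $S=1$. ∎

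**Proof of Theorem 2.** Let $j_\pi(\theta)=J(\pi,f_\theta)$. By Lemma 1 and the chain rule, there is $\kappa_0\le\kappa$ such that for all $\pi$,
$$\|\nabla j_\pi\|\le\kappa_0,\qquad |j_\pi(\theta')-j_\pi(\theta)-\langle\nabla j_\pi(\theta),\theta'-\theta\rangle|\le\kappa_0\|\theta'-\theta\|^2.\tag{14}$$
All $f_\theta$ are admissible.

(a) Let $\pi_\theta$ maximize $j_\pi(\theta)$ among the policies planned for constant library paths. By Lemma 3, $\operatorname{gap}(\pi_\theta,f_\theta)\le\kappa/N$. Define
$$\Upsilon(\theta)=j'_{\pi_\theta}(\theta)/\kappa_0+3\theta\in[-1,4].$$
Applying (14) at $\theta$ and at $\theta'$ gives
$$[j_{\pi_{\theta'}}(\theta')-j_{\pi_\theta}(\theta')]+[j_{\pi_\theta}(\theta)-j_{\pi_{\theta'}}(\theta)]\le\kappa_0\big[(\Upsilon(\theta')-\Upsilon(\theta))(\theta'-\theta)-(\theta'-\theta)^2\big].$$
Both brackets on the left are nonnegative. Hence $\Upsilon$ is increasing and $|\theta'-\theta|\le|\Upsilon(\theta')-\Upsilon(\theta)|$. If the latter is at most $h$, then
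$$\operatorname{gap}(\pi_\theta,f_{\theta'})\le\kappa_0h^2+\kappa/N,\qquad \|f_{\theta'}-f_\theta\|_\infty\le Bh.$$

Divide $[-1,4]$ into cells of length $h\le1$. The cell containing $\Upsilon(\theta_n)$ is constant on each of $S\le6M/h$ intervals. On each interval, let $\theta$ be the first parameter value. Choose $c_n$ to be a constant path with policy $\pi_\theta$, and $c_n'$ a constant path within $2b/N$ of $f_\theta$. Lemma 7 gives
$$\mathbb ER_N\le\kappa\big(\sqrt{MN/h}+Nh^2\big).$$
Take $h=(M/N)^{1/5}$.

(b) The proof of Lemma 2 uses only a Lipschitz bound, a bound on second differences, and the Gaussian shift. By (14), it applies in parameter space. It gives (2) with a nonnegative remainder of mean at most $2\kappa_0(\ell_\rho(\|v\|)+\|v\|^2)$ for a displacement $v$. Approximate $(\vartheta_n)$ within $h\le1$ by a piecewise constant sequence $(\tilde\vartheta_n)$ with at most $1+P_N/h$ pieces. Repeating the proof of (9) with $\tilde f_n=f_{\rho\xi+\tilde\vartheta_n}$ gives the claim. ∎

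### E. Lower Bounds

In the problem of Section VI-C, the agent observes $f(u)+\mathcal N(0,1)$, and $J(u,f)=\frac12\Phi(f(u))$, where $\Phi$ is the normal distribution function. We write $\gtrsim$ for inequality up to an absolute constant. The following two-point argument uses the same mechanism as the linear-quadratic lower bound of [9].

**Lemma 9 (One block).** *Consider two sequences $f_n^\pm$ on a block of $H$ episodes, with $|f_n^\pm|\le2$ and maximizers $u_n^\pm$. Suppose that, for some $u_0$ and $\lambda,\delta>0$ with $H\lambda^2\delta^4\le1/136$:*

1. *$f_n^\pm(u_n^\pm)-f_n^\pm(u)\ge\lambda(u-u_n^\pm)^2/4$ for all $u$;*
2. *$|f_n^+(u)-f_n^-(u)|\le2\lambda\delta|u-u_0|$ for all $u$, and $|u_n^+-u_0|\le4\delta$;*
3. *$|u_n^+-u_n^-|\ge\delta/4$ in at least a quarter of the episodes.*

*Then, for any algorithm, the two expected regrets on the block have sum $\gtrsim H\lambda\delta^2$.*

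*Proof.* Let $X^\pm=\sum_n(u_n-u_n^\pm)^2$. The regret under $f^\pm$ is $\gtrsim\lambda X^\pm$, and condition 3 gives $X^++X^-\ge H\delta^2/128$. If $\mathbb E^+X^+\ge H\delta^2$, we are done. Otherwise,
$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le4\lambda^2\delta^2(\mathbb E^+X^++16H\delta^2)\le68H\lambda^2\delta^4\le\tfrac12.$$
The total variation distance is then at most $\frac12$, so $\mathbb E^+X^++\mathbb E^-X^-\ge H\delta^2/256$. ∎

**Proof of Theorem 3.** We use the basis $\phi_{i+1}(u)=e^{-u^2/2}u^i/\sqrt{i!}$, $i\ge0$ [23].

*Construction.* Fix $h\in(0,1]$, an integer $1\le H\le\min\{N,\ell_\rho(h)^{-2}\}$, and numbers $\chi_1,\dots,\chi_H\in[0,1]$, at least a quarter of which equal $1$. Put $\lambda=\max\{\rho,h\}$ and $\delta=h/(100\lambda)$, so that $\lambda\delta^2=10^{-4}\ell_\rho(h)$.

For each full block of $H$ episodes, draw $a$ uniformly from the unit circle, independently of everything else. In the $j$-th episode of the block, set
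$$g_n=\lambda\phi_1+\lambda\delta\chi_j(a_1\phi_1+a_2\phi_2).$$
After the last full block, keep $g_n$ fixed. We claim that
$$\mathbb ER_N\gtrsim N\ell_\rho(h).\tag{15}$$
By averaging, some deterministic drift of this form then satisfies (15) as well.

Let $\mathcal E$ be the event that $|\zeta|,|\zeta'|,|\zeta''|\le1/100$ on $[-\frac12,\frac12]$. Its probability is a positive absolute constant. Indeed, $\sum_i\|\phi_i\|_{C^2}<\infty$, so a far enough tail of the series for $\zeta$ is small with probability at least $\frac12$. Independently, the finitely many remaining coefficients are small with positive probability.

On this interval, $\phi_1''\in[-1,-0.66]$, and the first two derivatives of $a_1\phi_1+a_2\phi_2$ are bounded by $2$. On $\mathcal E$, the function $f_n^*/\lambda$ therefore has second derivative in $[-2,-\frac12]$ and derivative at most $0.03$ in absolute value at $0$. Its maximizer lies in $[-0.06,0.06]$. The same holds for the maximizer $u_0$ of $\rho\zeta+\lambda\phi_1$, and the two maximizers differ by at most $4\delta$.

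Pair $a$ with its reflection across the line spanned by $(1,u_0)$, and let $a_\perp$ be its distance from that line. Conditionally on $\zeta$, the earlier episodes and the unordered pair, both members are equally likely. Their dynamics satisfy
$$f_n^+-f_n^-=2\lambda\delta\chi_ja_\perp\varphi,\qquad \varphi(u)=\frac{e^{-u^2/2}(u-u_0)}{\sqrt{1+u_0^2}}.$$
Conditions 1 and 2 of Lemma 9 follow.

With probability $2/3$ we have $a_\perp\ge\frac12$. Also $\varphi'\ge\frac12$ on $[-0.06,0.06]$. When $\chi_j=1$, it follows that $(f_n^+)'(u_n^-)\ge\lambda\delta/2$, and hence $|u_n^+-u_n^-|\ge\delta/4$. This is condition 3. Since $H\lambda^2\delta^4\le10^{-8}$, Lemma 9 applies. Full blocks cover at least $N/2$ episodes, which proves (15).

*Variation budget.* Take $\chi\equiv1$. The choice $H=N$ and $\ell_\rho(h)=N^{-1/2}$ gives a constant sequence with regret $\gtrsim\sqrt N$. For $P_N>0$, let $h\in(0,1]$ solve $h\,\ell_\rho(h)^2=P_N/N$. Then
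$$N\ell_\rho(h)=\min\{P_N^{1/3}N^{2/3},\ \rho^{-1/5}P_N^{2/5}N^{3/5}\}.$$
If this is below $\sqrt N$, we are done. Otherwise take $H=\lfloor\ell_\rho(h)^{-2}\rfloor\le N$. The variation is at most $(N/H)(h/50)\le P_N$, and (15) applies.

*Other rows of Table I.* For the third row, take $H=1$ and $\chi_1=1$. For the second, take $\chi_j=\chi(j/H)$, where $\chi$ is a smooth bump with values in $[0,1]$, supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. The drift is $\beta$-Hölder if $h=c_\beta(H/N)^\beta$ with $c_\beta\le1$ small enough. Use $H=\lfloor N^{2\beta/(2\beta+1)}\rfloor$ for $\rho=0$ and $H=\lfloor N^{4\beta/(4\beta+1)}\rfloor$ for $\rho=1$. In both cases $H\ell_\rho(h)^2\le1$, and (15) gives the stated rate.

*Wear.* Let $f_\theta(u)=e^{-(u-\theta/2)^2/2}$, which models a growing actuator offset and has RKHS norm $1$. Put $\delta=(M/N)^{1/5}/100$ and $H=\lfloor(N/M)^{4/5}\rfloor$. In block $i=0,\dots,\lfloor1/(4\delta)\rfloor-1$, draw the offset $\theta/2$ independently and uniformly from $\{2i\delta,(2i+1)\delta\}$. Then start again from $i=0$.

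Each pass is monotone, and a full pass lasts at least $N/M$ episodes, so there are at most $M$ passes. Lemma 9 applies to each full block with $\lambda=1$ and $u_0$ the midpoint of the two offsets. Hence $\mathbb ER_N\gtrsim N\delta^2\gtrsim M^{2/5}N^{3/5}$. ∎
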